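# Two Sellers Suffice: The PSPACE-Hardness of Seller Exploration and Platform Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that imitates successful products must decide how long to wait before doing so. Seo, Wang and Parkes solve this problem for one seller using Gittins indices, and study several sellers by reinforcement learning. We prove that their finite-horizon game is PSPACE-hard already with two sellers, who differ only in their costs and face independent good-or-bad products.

First, computing a seller's payoff in an ε-subgame-perfect equilibrium, for inverse-polynomial ε, is PSPACE-complete. This holds for patient sellers, with a constant entry delay and no congestion. Unless PSPACE equals the polynomial hierarchy, polynomial-size circuits cannot even represent such equilibria in general.

Second, we consider exact subgame-perfect equilibria, with fixed discount factors, payoffs written in binary and one congested product. Under any equilibrium selection, it is PSPACE-hard to find an entry delay whose revenue is within an exponential factor of optimal. It is also PSPACE-hard to tell whether banning entry would multiply or divide buyer utility by such a factor.

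## 1 Introduction

Third-party sellers discover which products sell, and the platform that hosts them often follows with its own version [20]. The proposed remedies range from a mandatory waiting period to a ban [12, 14]. To evaluate them, one has to predict how sellers will explore under each rule.

Seo, Wang and Parkes [17] give a model for this purpose. The platform commits to a delay, and each seller offers one product per period, paying a one-time cost for every product it takes up. With one seller and an infinite horizon, a Gittins-index policy is optimal, and the best common delay lies among polynomially many candidates. With several sellers, discoveries spill over and products become congested. The authors regard this case as apparently intractable, and study two-seller markets by deep Q-learning.

Hardness is not obvious here. The products are independent, each hides one bit, and there is no network in which to encode a computation. The exponential state space is already present with one seller, where the index removes it. *Is there a corrected index, or any compact policy, for a seller who has a rival? Can a platform or a regulator make an approximately right decision without solving the sellers' game?*

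**Our Contributions.** Under standard complexity assumptions, both answers are negative in the worst case. All results concern two sellers with seller-specific costs.

1. *Sellers* (Theorem 2). Computing an approximate subgame-perfect equilibrium payoff to inverse-polynomial accuracy is PSPACE-complete. So is computing the value of a best response to a rival who follows the single-seller index. Sellers are patient, the delay is 6, and there is no congestion, so information spillover alone causes the hardness.
2. *Learning* (Corollary 3). In these markets, polynomial-size circuits cannot in general represent an approximate equilibrium or best response, unless PSPACE equals the polynomial hierarchy. This covers efficiently computable indices and neural networks, however long they are trained.
3. *Platform and regulator* (Theorem 7). With exact subgame-perfect play, payoffs in binary and one congested product, the platform's problem is PSPACE-hard to approximate within exponential factors. So is determining the sign of the welfare effect of a ban, even when that effect is promised to be exponentially large.

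The proof rests on one observation. A seller's own discovery is worth less if her rival may soon find something she would rather copy. The rival's next few trials can make this loss a prescribed piecewise-linear function of her reward. They can therefore single out any three of her products as the only ones worth trying now, which lets independent products encode a bipartite graph.

### 1.1 Related Work

**Platform Imitation.** Madsen and Vellodi [14] study how limits on data use affect innovation, and Hagiu, Teh and Wright [12] study bans on a platform's dual role. Section 4 uses Gallini's observation [10] that longer protection can attract costly imitation.

**Contracts for Exploration.** Hoefer, Schecker and Schewior [13] and Ezra, Feldman and Schlesinger [8] design contracts for one agent who searches as in Weitzman [19]. The hardness result of [8] uses correlated alternatives. Ours are independent.

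**Strategic Experimentation.** Work on shared bandits [1, 2] mostly characterizes equilibria with one risky arm. We ask what can be computed when there are many.

**Complexity of Dynamic Decisions.** Restless bandits are PSPACE-hard [15], and stationary Markov equilibria of general stochastic games are PPAD-hard [7]. Those reductions design the transition structure, which the model of [17] fixes. The same is true of the hardness results for Markov games in [5]. For independent boxes, Pandora's problem with optional inspection is NP-hard [9]. We reduce from online stochastic matching, whose hardness is due to Papadimitriou, Pollner, Saberi and Wajc [16], building on [4]. Building piecewise-linear payoffs from options is classical [3]. The proof of Lemma 4(b) adapts Weber's proof [18] of the index theorem [11]; see also [6].

## 2 A Two-Seller Model with Platform Entry

### 2.1 The Game

We use the game of [17, Section 3]. There are two sellers, $M$ products and periods $0,\dots,H-1$, with $H$ written in unary. We call seller 1 "she" and seller 2 "he".

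1. **Products.** Product $j$ is independently *good* with probability $p_j$ and *bad* otherwise. Its reward per period is $r_j^g$ or $r_j^b$ accordingly, where $r^g_j>r^b_j\ge0$. It is *undeveloped* until someone offers it. The first offer *explores* it and makes its quality public.
2. **Actions.** In each period the sellers simultaneously offer one product each, or idle. Actions are observed. Seller $i$ pays $c_{i,j}\ge 0$ the first time it offers $j$.
3. **Congestion.** A seller who offers $j$ alone receives its reward. If both offer it, each receives a fraction $\theta_j$ of the reward. *No congestion* means $\theta_j=1$.
4. **Entry.** The platform commits to a delay $T\in\{1,\dots,H\}$. A good product explored in period $t$ is *protected* in periods $t,\dots,t+T-1$. Afterwards the platform collects its reward, and offering it amounts to idling. The choice $T=H$ is a *ban* on entry.

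### 2.2 Objectives and Equilibrium

Sellers discount by $\gamma\in(0,1)$, and the platform and buyers by $\gamma_p\in(0,1)$. As in [17], *buyer utility* is the discounted sum of the rewards collected by the sellers and the platform. Payoffs are discounted to period 0 unless stated otherwise. We write $a_k=1+\gamma+\dots+\gamma^{k-1}$.

An *ε-equilibrium* is a pair of policies, possibly randomized and history-dependent, such that after no history can a seller gain more than ε by changing its continuation policy. An *equilibrium* is a 0-equilibrium, that is, a subgame-perfect equilibrium. Markov perfect equilibria are included. This refines the Nash condition in [17] by excluding incredible threats.

### 2.3 Online Stochastic Matching

There are items $1,\dots,n$ and requests $1,\dots,m$, considered in order. Request $k$ arrives independently with probability $\alpha_k>0$. If it arrives, it may be matched at once to an unused item $j$, earning $w_{k,j}\ge0$. Let OPT be the expected value of the best online rule.

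By [16, Theorem 1.1], approximating OPT within some constant factor is PSPACE-hard, even when the weights and the numbers $1/\alpha_k$ are polynomially bounded. In the hard instances [16, Section 3.2], each request has at most three positive weights.

Scale the largest weight to 1, so that $\mathrm{OPT}\ge\alpha_{\min}$. Testing a grid of thresholds gives the following form of the result. Hardness is under polynomial-time Turing reductions throughout.

**Lemma 1** ([16]). *Given such an instance, $v\in[0,m]$ and $\delta\in(0,1]$ with $1/\delta$ polynomial in $n+m$, it is PSPACE-hard to distinguish* high *instances, with $\mathrm{OPT}\ge v+\delta$, from* low *instances, with $\mathrm{OPT}\le v-\delta$.*

## 3 The Sellers' Problem

**Theorem 2.** *Consider two-seller markets with $T=6$, no congestion, zero bad rewards, all rewards and costs in $[0,1]$, $H\le M$ and $\gamma=1-1/H$. There is a constant $c$ such that, for $\varepsilon=M^{-c}$, each of the following is PSPACE-hard and can be done in polynomial space:*

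*(a) computing, to within ε, seller 1's best payoff when seller 2 follows his single-seller Gittins-index policy;*

*(b) computing a number within ε of seller 1's payoff in some ε-equilibrium.*

Part (a) involves no equilibrium refinement. It shows that the regret check in the training procedure of [17] is itself PSPACE-hard at this accuracy. Appendix B extends it to an infinite horizon.

**Corollary 3.** *Unless PSPACE equals the polynomial hierarchy, there is no polynomial $q$ such that every market in Theorem 2 has an ε-equilibrium in which seller 1's policy is computed by a randomized circuit of size $q(M)$. The same holds for ε-best responses to the index policy.*

### 3.1 The Core Market

Fix a matching instance, a constant $d\ge3$ and a rational $\gamma\in(0,1)$. Theorem 2 uses $d=3$. Adding dummy items if needed, list for each request $k$ exactly $d$ items $j_{k,1}<\dots<j_{k,d}$, including all those of positive weight. Put $j_{k,0}=0$ and

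$$T=d+3,\qquad L=m(d+2),\qquad H=(L+1)T,\qquad \zeta=\min\{\alpha_{\min},1/T\},$$

$$\Delta=\frac{\gamma^T}{2},\qquad \lambda=a_T-\Delta,\qquad \eta=\frac{\zeta\gamma^{2T}}{16nT^2},\qquad \rho=\frac{\eta\,\delta\,\gamma^H}{16H^3(n+1)}.$$

For $0\le s\le T-2$ let $e_s=\gamma^{s+1}a_{T-1-s}$, so that $\gamma^T\le e_s\le T$. All products below have zero bad reward and no congestion.

**Niche products.** A niche product of *level* $g$ is good with probability $\rho$ and has good reward $g$. It costs seller 1 the amount $\rho(\lambda g+\eta g^2)$. There is one product of each level $1,\dots,n$, representing the items, and there are $H$ products of level $n+1$.

**The list.** The other $L$ products form an ordered list of $m$ blocks. Block $k$ consists of a *gate* followed by *leads* $0,1,\dots,d$. The gate is good with probability

$$q_k=\frac{\alpha_k}{\alpha_k+(1-\alpha_k)\gamma^{T-1}}\ \ge\ \alpha_k .$$

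We want lead $i$ to be the first good lead of its block with probability $P_{k,i}$, where

$$P_{k,0}=\frac{\Delta-2\eta j_{k,d}}{e_1},\qquad P_{k,i}=\frac{2\eta\,(j_{k,i}-j_{k,i-1})}{e_{i+1}}\quad(1\le i\le d).$$

So we make it good with probability $p_{k,i}=P_{k,i}/(1-\sum_{i'<i}P_{k,i'})$. Since $2\eta n\le\Delta/2$ and $\sum_{i\ge1}P_{k,i}\le2\eta n\gamma^{-T}\le1/8$, we have

$$\frac{\Delta}{2T}\le p_{k,0}\le\frac12,\qquad \frac{2\eta}{T}\le p_{k,i}\le 6\eta n\gamma^{-T}\le\frac12\quad(i\ge1).\tag{1}$$

Seller 2 *sweeps* if he explores the list in order, sells each good product for its $T$ periods, and leaves each bad one immediately. The sweep takes at most $LT$ periods. Let $t_k$ be the random period in which it explores gate $k$.

**Copy profits.** Define

$$\phi_k=\mathbb E[\gamma^{t_k}]\,(q_k\gamma^{T-1}+1-q_k)\ge\gamma^H,\qquad \omega_{k,i}=\frac{\gamma^H w_{k,j_{k,i}}}{2\phi_k}\in\left[0,\tfrac12\right],\qquad \omega_{k,0}=0.$$

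The functions $A_{k,i}(g)=g^2-(g-j_{k,i})^2+\omega_{k,i}$ are affine, and $A_{k,0}=0$. The lines $A_{k,i-1}$ and $A_{k,i}$ cross at a point $x_{k,i}$ within $1/4$ of $(j_{k,i-1}+j_{k,i})/2$. These points increase with $i$, so

$$\max_{0\le i\le d}A_{k,i}(g)=\sum_{i=1}^d2(j_{k,i}-j_{k,i-1})\,(g-x_{k,i})^+.\tag{2}$$

Give lead 0 the *copy profit* $D_{k,0}=(n+1)T$, and lead $i\ge1$ the copy profit $D_{k,i}=x_{k,i}\,a_{T-2-i}$. All copy profits lie in $[1/4,(n+1)T]$.

**Rewards and costs on the list.** Let $\Gamma=2H(n+1)$ and $\Lambda=4(\Gamma+1)\gamma^{-H}$. If the $l$-th list product is good with probability $p_l$, choose its good reward $r_l$ so that

$$G_l:=\frac{p_l\,r_l\,a_T}{p_l\,a_T+1-p_l}=\Lambda(L+1-l).$$

Then $r_l\ge G_l\ge\Lambda$. The remaining costs are as follows.

- List products cost seller 2 nothing.
- A lead with reward $r$ and copy profit $D$ costs seller 1 the amount $ra_{T-1}-D$.
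- Gates for seller 1, and niche products for seller 2, have the *prohibitive* cost $\gamma^{-H}(H\max_l r_l+1)$.

The number $G_l$ is seller 2's Gittins index [17, Appendix B.1], so the sweep is his index policy.

Suppose he finds a lead good in period $t$. If seller 1 offers it in all $T-1$ remaining periods, she nets $\gamma^{t+1}D$. Otherwise she nets at most 0 from it, because $r\gamma^{T-2}\ge D$. In that case we say that she *forfeits* the lead.

### 3.2 Seller 2 Follows the Index

A move is *reckless* if it pays a prohibitive cost, or if it is an offer of an undeveloped lead by seller 1. A history is *regular* if seller 2 has swept so far and seller 1 has made no reckless move. Once the list is exhausted, every non-reckless action pays seller 2 zero and counts as sweeping.

**Lemma 4.** *(a) At any history, and against any rival policy, a reckless move leaves a seller at least 1 below a continuation payoff that it can guarantee.*

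*(b) Suppose seller 1 is never reckless. At a regular history, departing from the sweep costs seller 2 at least $1-\gamma$ relative to sweeping.*

*Proof.* (a) For seller 2, a prohibitive cost exceeds all possible revenue by 1, while idling guarantees 0.

Seller 1 can guarantee the amount $F$ obtained by always offering the best product she has already paid for. No policy earns more than $F$ from those products. Other niche products add at most $H(n+1)$. Each lead that she first offers after its exploration adds at most $(n+1)T$. These additions total at most $\Gamma$.

An undeveloped lead is good with probability at most $1/2$, and $a_{T-1}-a_T/2\ge1/2$. Offering one therefore loses at least $\gamma^H(r/2-D)\ge\gamma^H\Lambda/4=\Gamma+1$ in expectation. Paying for a gate loses at least $\Lambda\ge\Gamma+1$. So a reckless move yields at most $F-1$.

(b) If the list is exhausted, use (a). Otherwise let $l_0$ be the product that the sweep would offer. If it is already known to be good, replace $G_{l_0}$ by $r_{l_0}\ge G_{l_0}$. Put $G_{L+1}=0$.

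Let $\tau_l$ be the discounted number of periods, from now on, in which seller 2 offers product $l$ while it is undeveloped or protected. His expected revenue from $l$ is at most $G_l\,\mathbb E\tau_l$, with equality under the sweep. Indeed, if he sells a newly explored good product for expected discounted time $b\le a_T$, the ratio of revenue to time is $p_lr_lb/(p_lb+1-p_l)$, which is nondecreasing in $b$. His payoff is therefore at most

$$\sum_{l\ge l_0}(G_l-G_{l+1})\,\mathbb E[\tau_{l_0}+\dots+\tau_l].$$

For fixed qualities, products $l_0,\dots,l$ can absorb only a fixed number of periods, and the sweep gives them the earliest ones. It thus maximizes every term. Departing now reduces $\tau_{l_0}$ to at most $\gamma$ times its value under the sweep. This costs at least $\Lambda\gamma^H(1-\gamma)\ge1-\gamma$. ∎

### 3.3 The Value of a Trial

In this subsection and the next, seller 2 sweeps. A *copy period* is one in which he sells a lead that he found good earlier. All other periods are *free*. If gate $k$ is good, its last protected period is *slot $k$*. A *trial* is the exploration of a niche product by seller 1.

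Consider a free period $t\le H-T$. Seller 2 discovers at most one good product in periods $t,\dots,t+T-2$. If this is a lead with copy profit $D$, explored in period $t+s$, set

$$C_t(g)=\min\{g\,e_s,\ \gamma^{s+1}D\}.$$

Otherwise set $C_t(g)=0$. This is the cost of the overlap after a successful trial of level $g$: seller 1 must give up either the rest of her own protection or the lead.

Discounted to period $t$, a success is thus worth $O_t(g)=ga_T-C_t(g)$. For $t>H-T$ the sweep is over, and we set $O_t(g)=ga_{H-t}$. Define

$$\nu_t(g)=\mathbb E[O_t(g)\mid\text{history before }t]-\lambda g-\eta g^2 .$$

This function depends only on $t$ and the progress of the sweep.

**Lemma 5.** *At slot $k$, $\nu_t(j_{k,i})=\eta\,\omega_{k,i}$ for $1\le i\le d$, and $\nu_t(g)<0$ for all other levels. In every other free period, $\nu_t(g)\le\max\{0,\nu_t(n+1)\}$ for all levels $g$.*

*Proof.* At slot $k$, lead $i$ is the discovery with probability $P_{k,i}$, and then $s=i+1$. The overlap costs $ge_1$ if $i=0$, and $e_{i+1}\min\{g,x_{k,i}\}$ otherwise. By (2),

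$$\mathbb E\,C_t(g)=(\Delta-2\eta j_{k,d})\,g+\sum_{i=1}^d2\eta(j_{k,i}-j_{k,i-1})\min\{g,x_{k,i}\}=\Delta g-\eta\max_iA_{k,i}(g).$$

Hence $\nu_t(g)=\eta\max_i\{\omega_{k,i}-(g-j_{k,i})^2\}$. The first claim follows because $0\le\omega_{k,i}\le1/2$.

The other free periods fall into three cases.

*The horizon is near.* If $t>H-T$, then $a_{H-t}\le a_{T-1}\le\lambda$, so $\nu_t\le0$.

*Seller 2 is exploring lead 0 of some block $k$.* Since $e_0=e_1+\gamma$, and $\gamma P_{k,0}\ge2\eta n$ by (1), we get $\mathbb E\,C_t(g)\ge P_{k,0}e_0g\ge\Delta g$. Again $\nu_t\le0$.

*All remaining periods.* We show that $\nu_t$ increases with the level. Leads numbered 0 are explored at least $T-1$ periods apart, so only the next one can matter. Say it belongs to block $k$.

As $t$ is not a slot, this lead has $s=1$ only if gate $k$ is explored in period $t$ and is bad. If that gate is explored in period $t$ and is good, then $C_t=0$. So this lead contributes to the slope of $\mathbb E\,C_t$ at most

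$$P_{k,0}\max\{(1-q_k)e_1,\ e_2\}\le(1-\zeta)\Delta,$$

where we used $e_2\le(1-1/T)e_1$. By (1), the other leads contribute at most $6T^2\eta n\gamma^{-T}$. For $g\le n$ we conclude that

$$\nu_t(g+1)-\nu_t(g)\ \ge\ \zeta\Delta-6T^2\eta n\gamma^{-T}-\eta(2n+1)\ \ge\ \zeta\gamma^T\left(\tfrac12-\tfrac7{16}\right)>0.\qquad∎$$

### 3.4 Seller 1 Solves the Matching Instance

Let $V^*$ be seller 1's best payoff against the sweep. Let $V_0$ be her expected payoff from copying every good lead and doing nothing else. Put

$$V_1=\mathbb E\sum_{t\text{ free}}\gamma^t\max\{0,\nu_t(n+1)\},\qquad\chi=\frac{\rho\,\eta\,\gamma^H}{2}.$$

Both $V_0$ and $V_1$ can be computed in polynomial time, because the sweep is a Markov chain with polynomially many states.

**Proposition 6.** $\ |V^*-V_0-\rho V_1-\chi\,\mathrm{OPT}|\le\rho^2H^3(n+1)=\chi\delta/8.$

*Proof.* We first identify the slots with the requests, and then bound $V^*$ from both sides.

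*Step 1 (Slots are requests).* An *assignment rule* may pick, at each slot $k$, an unused item $j_{k,i}$. If the slot falls in period $t$, this earns $\gamma^t\omega_{k,i}$.

Let $W_k(R)$ be the best expected earnings from blocks $k,\dots,m$, discounted to $t_k$, when $R$ is the set of unused items. Let $\beta_k=\mathbb E[\gamma^{1+u_k}]$, where $u_k$ is the time the sweep spends on the leads of block $k$. Then

$$W_k(R)=q_k\gamma^{T-1}\max_i\bigl\{\omega_{k,i}+\beta_kW_{k+1}(R\setminus\{j_{k,i}\})\bigr\}+(1-q_k)\beta_kW_{k+1}(R).$$

The maximum ranges over $i=0$, which means passing, and over those $i$ with $j_{k,i}\in R$. Our choices give

$$\mathbb E[\gamma^{t_k}]\,q_k\gamma^{T-1}=\alpha_k\phi_k,\qquad\mathbb E[\gamma^{t_k}](1-q_k)=(1-\alpha_k)\phi_k,\qquad\mathbb E[\gamma^{t_{k+1}}]=\phi_k\beta_k .$$

So $2\gamma^{-H}\,\mathbb E[\gamma^{t_k}]\,W_k$ satisfies the Bellman equation of the matching instance. The best assignment rule therefore earns $\gamma^H\mathrm{OPT}/2$.

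*Step 2 (Upper bound).* By Lemma 4(a), we may assume that seller 1 is never reckless. Let $\sigma$ be the period of her first successful trial, with $\sigma=\infty$ if there is none. Her income from leads is at most the income from copying all good leads, less the discounted copy profits of those she forfeits. We charge these forfeits to her trials.

- Consider a trial of level $g$ in a free period $t\le\sigma$. If it succeeds, its revenue, less any forfeit of the overlapping lead, is at most $\gamma^tO_t(g)$. Success is independent of the list. Including its cost, the trial has conditional expected contribution at most $\rho\gamma^t\nu_t(g)$.
- A trial in a copy period $t\le\sigma$ forfeits a lead worth at least $\gamma^H/4$, and fewer than $T$ trials share that lead. Its expected contribution is at most $\rho T(n+1)-\gamma^H/(4T)\le0$.
- Trials after $\sigma$ add at most $H(n+1)$ in total, and only if there is a second success. This has probability at most $(H\rho)^2$.

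No lead is charged under both of the first two items, since a lead charged under the first has all its copy periods after $\sigma$. Writing $g_t$ for the level tried in period $t$, her payoff is at most

$$V_0+\rho\,\mathbb E\sum_{\text{trials in free periods }t\le\sigma}\gamma^t\nu_t(g_t)+\rho^2H^3(n+1).\tag{3}$$

Each level up to $n$ can be tried only once, so her trials of listed items at slots form an assignment rule. Niche outcomes act only as independent randomization for that rule. By Lemma 5 and Step 1, the middle term of (3) is at most $\rho V_1+\chi\,\mathrm{OPT}$.

*Step 3 (Lower bound).* Until her first success, let seller 1 copy every good lead and follow an optimal assignment rule at the slots. In other free periods, let her try a fresh product of level $n+1$ whenever $\nu_t(n+1)>0$. After a success she makes no more trials. She sells the product, resolves any overlap in the cheaper way, and copies all later good leads.

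Her payoff equals the first two terms of (3). The planned trials depend only on the list, and each has $0\le\nu_t(g_t)\le T(n+1)$. Given the list, each is cancelled by an earlier success with probability at most $H\rho$. So the middle term is at least $\rho V_1+\chi\,\mathrm{OPT}-\rho^2H^2T(n+1)$. ∎

Put $\bar V=V_0+\rho V_1+\chi v$ and $\xi=\chi\delta/2$. Then $0\le\bar V\le\Gamma$, and

$$V^*\ge\bar V+\xi\ \text{ in a high instance},\qquad V^*\le\bar V-\xi\ \text{ in a low instance}.\tag{4}$$

### 3.5 From Best Responses to Equilibria

*Proof of Theorem 2.* Take $d=3$ and $\gamma=1-1/H$, so that $\gamma^{-H}\le4$. The market is built in polynomial time and has $M=n+H+L$ products. Let $U\ge1$ bound the sum of all rewards and costs on any play. By (1), both $U$ and $1/\xi$ can be bounded by polynomials in $M$. We work in the present units and divide all payoffs by $U$ at the end. Hardness in (a) follows from (4).

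For (b), let $(\pi_1,\pi_2)$ be an ε-equilibrium. By Lemma 4(a), each seller is reckless with probability at most ε at each history. Let $\tilde\pi_1$ replace the reckless moves of $\pi_1$ by idling. From any history, and against any policy of seller 2, this changes the play with probability at most $H\varepsilon$. It thus changes payoffs by at most $2UH\varepsilon$.

So $\pi_2$ is a $5UH\varepsilon$-best response to $\tilde\pi_1$ at every history. By Lemma 4(b), at each regular history it departs from the sweep with probability at most

$$\varepsilon'=\frac{5UH\varepsilon}{1-\gamma}.$$

Equilibrium play is therefore regular throughout, except with probability at most $H(\varepsilon+\varepsilon')$. Hence seller 1's equilibrium payoff is within $4UH\varepsilon'$ of what $\pi_1$ earns against the sweep, which is at most $V^*$. On the other hand, her best policy against the sweep earns at least $V^*-2UH\varepsilon'$ against $\pi_2$. Her equilibrium payoff is thus within $4UH\varepsilon'$ of $V^*$.

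Choose an inverse-polynomial ε with $8UH\varepsilon'\le\xi/4$. By (4), any answer to (b) decides the matching instance. Appendix A gives the polynomial-space bounds. ∎

*Proof of Corollary 3.* By the last proof, an ε-equilibrium policy of seller 1 earns at least $V^*-\xi/4$ against the sweep. So does an ε-best response.

Suppose small circuits always exist. Then in a high instance some small circuit earns at least $\bar V+3\xi/4$ against the sweep. In a low instance, no circuit earns more than $\bar V-\xi$. Polynomially many simulations distinguish these payoffs. The promise problem of Lemma 1 then has a Merlin–Arthur protocol, so it can be decided in $\Sigma_2^p$. This gives $\mathrm{PSPACE}\subseteq\mathrm P^{\Sigma_2^p}$. ∎

## 4 The Platform's and the Regulator's Problems

Theorem 2 concerns small differences in one seller's payoff, which a platform might hope to ignore. We now let such a difference decide whether a very valuable product is ever developed.

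**Theorem 7.** *Fix rationals $\gamma,\gamma_p,\theta\in(0,1)$ and a positive integer polynomial $q$, and let $K=2^{q(M)}$. Consider two-seller markets, written in binary, in which one product has congestion parameter $\theta$ and the others have no congestion. However an equilibrium is selected for each delay, the following are PSPACE-hard:*

*(a) finding a delay that earns at least a $1/K$ fraction of the platform's optimal revenue;*

*(b) distinguishing markets where a ban multiplies buyer utility by at least $K$, relative to the platform's optimal delay, from markets where it divides buyer utility by at least $K$.*

*Part (b) also holds for the total profit of the platform and the sellers.*

### 4.1 Two More Products

Fix an integer $T_0\ge6$ with $\gamma^{T_0-1}<1-\theta$. For $\gamma=0.9$ and an equal split, $T_0=8$ works. This condition gives

$$\kappa:=\min\Bigl\{\gamma^{T_0},\ a_{T_0}-1-\frac{\theta\gamma}{1-\gamma}\Bigr\}>0 .$$

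Build the core market with $d=T_0-3$. Its products stay fixed while the actual delay $T$ varies. Let $U_0\ge\Gamma$ bound the sum of all core rewards and costs, including the platform's, on any play under any delay.

**A slow product $y$.** Let $h\in\{T_0+1,H\}$, to be chosen later, and put

$$B=\frac{2KU_0}{(1-\gamma)(\gamma\gamma_p)^H},\qquad Y=2B\gamma^{1-h}.$$

Product $y$ is surely good, has reward $Y$ and no congestion, and costs either seller $Ya_h-B$. Discounted to the first offer, it nets $B$ if sold for $h$ consecutive periods. It nets at most $-B$ if sold for fewer than $h$ periods. Let $U_1\ge U_0$ be the corresponding bound on rewards and costs with $y$ included.

**A hit $z$.** This product has congestion parameter $\theta$. Its probability of being good, its bad reward $S$ and its good reward $Z$ are

$$p_z=\min\Bigl\{\frac{\xi}{2U_1},\frac{\theta}{4H}\Bigr\},\qquad S=10U_1\gamma^{-2H},\qquad Z=\frac{8KHS}{p_z\theta\kappa(\gamma\gamma_p)^{2H}} .$$

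Its costs are

$$c_{1,z}=p_zZa_{T_0}+(1-p_z)Sa_H-\bar V,\qquad c_{2,z}=\theta Z\Bigl(a_{T_0-1}+\tfrac12\gamma^{T_0-1}\Bigr).$$

All these numbers have polynomially many bits.

Call a gain or loss *decisive* if its current value is at least $S\gamma^H/2$. Discounted to period 0 it is at least $5U_1$, so it outweighs everything that happens on the other products.

### 4.2 Equilibrium Behavior

**Lemma 8.** *Every equilibrium, under any delay $T$, has the following properties.*

*(a) Seller 2 never pays for $z$ while it is undeveloped or bad.*

*(b) Suppose seller 1 alone explored $z$ and found it good, leaving $R$ protected periods before the horizon. She offers it in all of them. Seller 2 offers it in all of them if $R\ge T_0$, and in none otherwise.*

*(c) Seller 1 explores $z$ only if $T=T_0$, and only in period 0. In that case, exploring it gives her a total payoff in $[\bar V,\bar V+\xi/2]$.*

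*Proof.* (a) His expected revenue from $z$ is at most $(p_zZ+S)H\le\theta Z/2$, and its cost is at least $\theta Z$. The loss is decisive.

(b) We prove the following by induction on $R$. Whenever seller 1 has paid for $z$ and $R\ge1$ protected periods remain, she offers it, and he offers it exactly when he has already paid or $R\ge T_0$.

By induction, her current action does not affect later income from $z$. Offering it now gains at least $\theta Z$, which is decisive. The same applies to seller 2 if he has paid. If he has not, joining now nets $\theta Za_R-c_{2,z}$, and waiting nets $\gamma(\theta Za_{R-1}-c_{2,z})^+$. Joining is better if $R\ge T_0$ and worse otherwise. In both cases the margin is at least $\theta Z\gamma^H/2$, which is decisive.

(c) Suppose she explores $z$ in period $t$, and put $b=\min\{T,H-t\}$. By (a) she does so alone. By (b), her revenue from a good outcome, discounted to $t$, is $Za_b$ if $b\le T_0$. If $b>T_0$, it is at most $Z(1+\theta\gamma/(1-\gamma))$. A bad outcome yields at most $Sa_{H-t}$.

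So her expected net income from $z$ falls short of $\bar V$ by at least $p_z\kappa Z$ if $b\ne T_0$, and by at least $S\gamma^H/2$ if $t\ge1$. Either shortfall is decisive, and idling forever would be better.

If $T=T_0$ and $t=0$, she obtains $\bar V$ by selling $z$ for as long as it pays. After a bad outcome she cannot do better, since $S$ exceeds every other reward. After a good outcome the other products add at most $U_1$, and $p_zU_1\le\xi/2$. ∎

**Lemma 9.** *In every equilibrium, with probability one:*

*(a) nobody offers $y$ if $T<h$, and seller 2 offers it in period 0 if $T=h$;*

*(b) if $T=T_0$, then $z$ is explored in period 0 in a low instance, and is never explored in a high instance.*

*Proof.* Call a history *ordinary* if nobody has offered $y$, seller 2 has not offered $z$, and $z$ is either undeveloped or was explored as Lemma 8(c) permits. At such a history, seller 1 offers $z$ if it is bad or protected. In every other case, Lemma 8 shows that a seller who does not offer $z$ now will earn nothing from it later.

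(a) If $T<h$, offering $y$ at an ordinary history loses at least $\gamma^HB>U_0$, which is worse than idling forever. So equilibrium play from an ordinary history stays ordinary.

If $T=h$, then $z$ is never explored. Seller 2 guarantees $B$ by starting $y$ in period 0. Otherwise he gets at most $\gamma B+U_0<B$.

(b) Here $T_0<h$. At an ordinary history, seller 1 either offers $z$ or continues with core products only. By Lemma 4(a), she is not reckless there. Seller 2 continues with core products only. The proof of Lemma 4(b) needs only that seller 1 never explores a list product, so he sweeps at every history that is both ordinary and regular.

Seller 1's best payoff without exploring $z$ is therefore exactly $V^*$. Compare this with Lemma 8(c), using (4). ∎

### 4.3 Choosing a Delay and Evaluating a Ban

*Proof of Theorem 7.* In a low instance, the delay $T_0$ earns the platform at least $p_z\gamma_p^{T_0}Z>KU_1$. Any other delay leaves $z$ undeveloped and earns at most $U_1$.

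(a) Take $h=T_0+1$. In a high instance, $T_0$ earns at most $U_0$, while $T_0+1$ earns at least $\gamma_p^{T_0+1}Y>KU_0$. So a delay within a factor $K$ of optimal equals $T_0$ exactly when the instance is low.

(b) Take $h=H$. Under a ban, $y$ is sold and $z$ is not. Buyer utility and total profit then both lie in $[B,U_1]$, since each seller can guarantee zero and seller 2 can guarantee $B$.

In a low instance, the platform chooses $T_0$, and both quantities exceed $KU_1$.

In a high instance, the platform chooses some $T<H$, because a ban earns it nothing and the sweep under $T_0$ earns it a positive amount. Neither $y$ nor $z$ is then offered, so both quantities are at most $U_0<B/K$. ∎

## 5 Discussion

The failure of the index with several sellers cannot be repaired in general, unless complexity classes collapse. In the core market, seller 2 ignores seller 1 and follows his own index. The chance to copy him already makes her problem PSPACE-hard.

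A rival also changes what the entry delay does. For a lone seller, a longer delay makes each product weakly more attractive. The hit $z$, in contrast, can be developed under only one delay. A shorter delay does not repay the innovator, and a longer one repays the copier. Platform entry then protects the innovator from other sellers, and a ban removes that protection.

These are worst-case results, and they do not contradict the simulations in [17]. They do show that the alignment of revenue and welfare observed there has no efficient test that is valid for all two-seller markets, unless P = PSPACE.

Three limits remain. Theorem 2 uses patient sellers; for fixed $\gamma$, truncating the horizon approximates best responses in quasi-polynomial time. Theorem 7 uses exact equilibria and an exponential range of payoffs. Finally, the equilibrium results use subgame perfection, and we do not settle the complexity of finding an unrefined Nash equilibrium. Positive results might come from markets with identical sellers, or from exclusivity rules that remove the option to copy.

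## Appendix A: Polynomial Space

A state records the period, the revealed qualities, the entry timers and who has paid for what. It has polynomially many bits. Each pair of actions leads to at most four successor states.

Put $\varepsilon_0=\varepsilon/(3H^2)$. At each state, form the bimatrix game whose entries are the expected current payoffs plus the recursively computed values of the successors. Take the lexicographically first $\varepsilon_0$-Nash equilibrium on a sufficiently fine grid of polynomial bit length. Return its payoffs, rounded to multiples of $\varepsilon_0$.

The procedure is deterministic, so it defines one Markov policy profile. The returned values are within $H\varepsilon_0$ of that profile's continuation payoffs. A one-period deviation therefore gains at most $3H\varepsilon_0$, and any deviation gains at most ε. The recursion has depth $H$ and uses polynomial space at each level.

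For Theorem 2(a), fix seller 2's action and replace the bimatrix game by a maximization.

## Appendix B: Infinite Horizon

The hardness in Theorem 2(a) does not come from the finite horizon. Keep $\gamma=1-1/H$. Replace $H$ by $H'=H(n+m)$ throughout the construction, except in $\gamma$ and in the exponents of $\gamma$.

Against the sweep, $\gamma^H$ serves only as a scaling constant and as a lower bound on the discount while the list is being explored or sold. So reckless moves still do not help seller 1, and Lemma 5 and Proposition 6 hold with horizon $H'$. The gap $\xi$ remains inverse-polynomial.

All periods from $H'$ on are worth at most $\gamma^{H'}(n+1)/(1-\gamma)\le e^{-(n+m)}H(n+1)$ to her. For large instances this is less than $\xi/2$. Approximating her best payoff is therefore PSPACE-hard with an infinite horizon too, which is the setting where the index policy is optimal for a lone seller.
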